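# The price of an unknown kernel in bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider kernelized bandits on $[0,1]^d$ with a Matérn or squared exponential kernel. The smoothness and lengthscale of the kernel are unknown, as are the RKHS norm of the reward function and the sharpness of its peak. Up to logarithmic factors, and under a normalization of the function classes, we determine which regret guarantees can hold simultaneously. They are exactly those that satisfy one explicit inequality for every pair of classes. A single generic algorithm attains all of them by varying its exploration distribution. As one consequence, an algorithm can be minimax optimal on a Matérn-$\nu$ ball and also have $\tilde O(\sqrt T)$ regret on smooth functions with a quadratic peak if and only if $\nu\ge1$.

## 1 Introduction

This paper concerns kernelized bandits whose kernel is not known. In each of $T$ rounds a learner picks a point of $[0,1]^d$ and sees a noisy value of a reward function $f$. Suppose $f$ has norm at most $D$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu$ and lengthscale $\ell$. The optimal regret is then of order $T^{(\nu+d)/(2\nu+d)}$, up to logarithms [2, 3, 4]. The optimal algorithms need $\nu$, $\ell$ and $D$ to set their confidence widths, and these values are rarely available.

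Not knowing them has a cost. An algorithm with small regret on smooth functions cannot search long for narrow peaks, so it must do worse on rough functions [5]. The right question is therefore which *combinations* of guarantees are attainable. Existing answers treat one unknown parameter at a time, such as a Hölder exponent [6] or the smoothness of a kernel in dimension one [7]. They also ignore the shape of $f$, although the cost of searching depends on the size of the near-optimal region. To our knowledge, the joint trade-off has remained open.

We determine it using a hidden-peak lower bound and phased elimination with a budget at each scale. We state our algorithms in terms of the *exploration distributions* of Hu, He and Sutherland [1]. Their algorithm maximizes $\hat f+w_tg$, where $g$ measures uncertainty and one scalar $w_t$ is drawn from a distribution of the designer's choice. They work with a known kernel. The idea suits an unknown kernel because it separates the amount of exploration from the validity of a confidence bound.

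**Preview of exploration distributions.** Here $w_t$ is a *slack*: the estimated reward that round $t$ may give up in exchange for information. Rounds with slack $u$ examine the nearly $u$-optimal region at finer and finer resolutions. The distribution of $w_t$ thus decides how narrow a peak of each height can be found.

**Preview of Theorems 2 and 4.** For a function class $c$, let $h_c(u)$ be the width of its narrowest peak of height $u$, and let $r_c(u)$ bound the radius of its $u$-optimal sets. Regret targets $R(c)\ge\sqrt T$ are simultaneously attainable, up to logarithms, if and only if all classes $c,c'$ and all $u\in(0,1]$ satisfy

$$
R(c)\ge Tu\qquad\text{or}\qquad R(c')\ge\frac1u\left(\frac{\min\{r_c(u),r_{c'}(u)\}}{h_c(u)}\right)^{d}.\tag{F}
$$

Either class $c$ tolerates missing a peak of height $u$, or class $c'$ pays for the search.

**Preview of concrete algorithms.** (1) **Slack-Pareto** draws $w_t$ independently from a fixed heavy-tailed distribution. It attains every optimal trade-off among smoothness, lengthscale and norm. (2) **Slack-Budget** lets the distribution depend on the observed size of the near-optimal region. It attains every target satisfying (F).

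## 2 Preliminaries

**Bandit learning.** Let $\mathcal X=[0,1]^d$, and let $f:\mathcal X\to[-\frac12,\frac12]$ be continuous. In round $t$ the learner plays $X_t$ and observes $Y_t=f(X_t)+\varepsilon_t$. The noise is $1$-sub-Gaussian given the past and the learner's current randomness. Lower bounds use standard Gaussian noise. The horizon $T$ is known. With $\Delta_f(x)=\max f-f(x)$, the regret is

$$\mathcal R(T;f)=\mathbb E\sum_{t=1}^T\Delta_f(X_t).$$

**RKHS.** Let $p_\nu$ be the probability density on $\mathbb R^d$ proportional to $(2\nu+\|\omega\|^2)^{-\nu-d/2}$, and let $p_\infty$ be the standard normal density. The kernel $\int e^{i\langle\omega,x-y\rangle/\ell}p_\nu(\omega)\,d\omega$ is Matérn for $\nu<\infty$ and squared exponential (SE) for $\nu=\infty$. Its RKHS on $\mathbb R^d$ consists of the real functions

$$F(x)=\int e^{i\langle\omega,x\rangle/\ell}\psi(\omega)p_\nu(\omega)\,d\omega,\qquad\|F\|_{\nu,\ell}^2=\int|\psi|^2p_\nu<\infty.\tag{1}$$

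**Function classes.** Fix $0<\underline\nu\le\bar\nu<\infty$ and a set of powers $\mathcal P\subseteq[2,\bar b]$ that contains $2$. A *class* is a tuple $c=(\nu,\ell,D,\lambda,b)$ with

$$\nu\in[\underline\nu,\bar\nu]\cup\{\infty\},\qquad\ell\in(0,1],\qquad D\ge1,\qquad\lambda\in[0,1],\qquad b\in\mathcal P.$$

When $\nu=\infty$ we also require $D\le T$. The set $\mathcal F_c$ contains the reward functions that have an extension with $\|f\|_{\nu,\ell}\le D$ and a maximizer $x_*$ such that

$$\Delta_f(x)\ge\lambda\|x-x_*\|^b\quad\text{for all }x\in\mathcal X.$$

Taking $\lambda=0$ removes this growth condition. We write $\mathcal R(c)=\sup_{f\in\mathcal F_c}\mathcal R(T;f)$.

**Class complexity.** The two lengths in (F) are

$$h_c(u)=\ell\,(u/D)^{1/\nu},\qquad r_c(u)=\min\{1,(u/\lambda)^{1/b}\},$$

with $h_c=\ell$ if $\nu=\infty$ and $r_c=1$ if $\lambda=0$. For a family $\mathcal C$ of classes, a target $R:\mathcal C\to[\sqrt T,\infty)$ is *feasible* if it satisfies (F).

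**Normalization.** The lower bound needs the classes to share a few simple functions. Fix $\Gamma\ge1$ and set

$$\phi_b(x)=\|x\|^be^{-\|x\|^2/2},\qquad A=2^{\bar b}e^{d/2},\qquad\lambda_0=\frac1{12A\Gamma d^{\bar b/2}}.$$

A class is *regular* if $\lambda\le\lambda_0$ and $\sup_{b'\in\mathcal P}\|\phi_{b'}\|_{\nu,\ell}\le\Gamma D$.

This supremum is finite for every $\nu$ if $\mathcal P$ contains only even integers, since each $\phi_b$ is then a polynomial times a Gaussian. It is finite for every $\mathcal P$ if $\nu<2$, since the Fourier transform of $\phi_b$ is $O(\|\omega\|^{-d-2})$. In both cases any fixed ball qualifies for a suitable $\Gamma$. As $\ell\to0$ it suffices that $D\gtrsim\ell^{-d/2}$, the scaling that makes the balls nested [8, 9]. Our upper bounds do not need regularity.

Constants depend only on $d,\underline\nu,\bar\nu,\bar b,\Gamma$, and $T$ is assumed to exceed such a constant. The symbols $\tilde O$ and $\tilde\Omega$ also hide a power of $\log T$ that depends only on $d$. The parameters $\ell,D,\lambda$ may vary with $T$.

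## 3 Related Work

For a known kernel, elimination algorithms [2, 4] match the lower bounds of Scarlett et al. [3], and Ma and Scarlett [10] extend the lower bounds to general kernels. Shekhar and Javidi [11] give instance-dependent bounds, also for known hyperparameters. Work on unknown hyperparameters falls into three groups.

The first group modifies GP-UCB. Berkenkamp et al. [8] enlarge the function class over time. Ziomek et al. [9] balance several copies with different lengthscales. Both compare with the GP-UCB bound for the true hyperparameters, which is larger than the minimax rate.

The second group studies optimal trade-offs, as Lattimore [12] did for finitely many arms. Locatelli and Carpentier [5] prove a lower bound for two Hölder classes with a *common* margin exponent. Hadiji [6] finds all admissible rates for an unknown Hölder exponent without a margin condition. Krishnamurthy et al. [13] treat an unknown Lipschitz constant, and Liu et al. [14] give upper bounds for higher Hölder orders. Closest to us, Liu and Singh [7] find the optimal exponent of $T$ for unknown kernel smoothness when $d=1$, using model selection by corralling [15, 16]. Each of these upper bounds has one exploration budget, which appears in the guarantee for every function. Our Theorem 3 extends those results. The main new results are condition (F) across *different* growth conditions and its sufficiency, which a guarantee with one budget cannot express.

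The third group restricts the reward function so that its regularity can be inferred from the data, as in Bull [17]. We make no such restriction.

We reuse several tools. Random confidence multipliers appear in [1, 18], and Jin et al. [19] use them to adapt to sparsity. Nested arm sets with separate data go back to Auer [20], and local polynomial models were used in [14, 21]. Slack-Pareto has the probabilities of inverse-gap weighting [22]. Spending a regret budget at each scale follows [6]. The lower bound builds on the hidden-peak arguments of [3, 5, 11]. We take the index form and the notion of an exploration distribution from [1], but none of its theorems.

## 4 Generic-Slack Algorithm

Section 4.1 defines the exploration distributions, and Section 4.2 gives the algorithm. Section 4.3 contains its regret bound and a lower bound for all algorithms. Section 4.4 chooses distributions that meet the lower bound.

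**Notation.** Let $L=\lceil\frac12\log_2T\rceil$, $J=\lceil2\log_2T\rceil$ and $u_k=2^{-k}$. A *cell of resolution $j$* is a closed dyadic cube of side $2^{-j}$. The algorithm plays in the set $\mathcal A$ of centers of the cells of resolution $2J$. A *polynomial* has degree at most $J$ in each variable. Put $Q=(J+1)^d$ and

$$\gamma=Q\log(1+T),\qquad\xi=2^{d/2}+\sqrt{\gamma+2\log\big(TL(J+1)2^{Jd}\big)},$$

$$\eta=\frac1{16(1+\sqrt{2\gamma})},\qquad\Lambda=512(J+1)\gamma\xi^2.$$

The quantities $\gamma,\xi,1/\eta,\Lambda$ are all $\tilde O(1)$.

### 4.1 Exploration distributions

An exploration distribution $P_t$ is a distribution on $\{u_0,\dots,u_L\}$, chosen from the history before round $t$. The slack $w_t\sim P_t$ is drawn with fresh randomness. We describe a sequence of such distributions by

$$W_T=\mathbb E\sum_{t=1}^Tw_t$$

and by numbers $p_k\ge0$ such that $P_t(\{u_k\})\ge p_k$ for every round and history.

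**Remarks.** The quantity $W_T$ is the cost of exploring too much, and $1/p_k$ controls the cost of exploring too little at scale $u_k$. In [1] one probability, that of $w_t\ge1$, plays the second role. We need one probability per scale because the scale that matters is unknown.

### 4.2 Generic-Slack algorithm

The algorithm keeps one ridge regression for each *level* $k<L$, each resolution $j\le J$, and each cell of that resolution. The features $\varphi(x)\in\mathbb R^Q$ are the products of Chebyshev polynomials, after mapping the cell onto $[-1,1]^d$. Each round is recorded in at most one regression.

For $x\in\mathcal A$, consider the regression at $(k,j)$ whose cell contains $x$. With sums over its recorded rounds, set

$$V=I+\sum_s\varphi(X_s)\varphi(X_s)^\top,\qquad\hat f_{k,j}(x)=\varphi(x)^\top V^{-1}\sum_s\varphi(X_s)Y_s.$$

Call $x$ *$(k,j)$-uncertain* if $\|\varphi(x)\|_{V^{-1}}>u_k/(16\xi)$.

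**Algorithm 1 (Generic-Slack).** In each round $t$:

1. Set $S_0=\mathcal A$. For $k=0,\dots,L-1$:
   - Let $j_k$ be the least $j\le J$ such that $S_k$ contains a $(k,j)$-uncertain arm. If there is none, let $j_k=J+1$.
   - Let $\hat f_k=\hat f_{k,j_k-1}$, where $\hat f_{k,-1}\equiv0$.
   - Let $S_{k+1}=\{x\in S_k:\hat f_k(x)\ge\max_{S_k}\hat f_k-u_k/4\}$.
2. Let $\hat F=0$ on $S_L$, and $\hat F=-\frac34u_k$ on $S_k\setminus S_{k+1}$ for each $k<L$.
3. Choose $P_t$ and draw $w_t\sim P_t$, say $w_t=u_k$. If $k<L$ and $j_k\le J$, let $g$ be the indicator of the $(k,j_k)$-uncertain arms. Otherwise let $g\equiv0$.
4. Play $X_t\in\arg\max_{\mathcal A}(\hat F+w_tg)$. If $g\not\equiv0$, record the round at $(k,j_k)$ in the cell containing $X_t$.

**Remarks.** The function $\hat F$ estimates $f-\max f$. When $w_t=u_k$, the uncertain arms of $S_k$ have positive index, and all arms outside $S_k$ have negative index. Hence $X_t\in S_k$ always, and every recorded arm is uncertain when it is played. No hyperparameter of the kernel appears in the algorithm.

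### 4.3 Regret bounds for Generic-Slack algorithm

Call a resolution $j\le J$ *$u$-valid* if, on each of its cells, $f$ is within $\eta u$ of some polynomial. Let $j^*(u)$ be the least such resolution. Let $N_f(u)$ be the number of cells of resolution $j^*(u)$ that meet $\{\Delta_f\le2u\}$. Both are infinite if no resolution is valid.

**Theorem 1.** *For every reward function and every sequence of exploration distributions,*

$$\mathcal R(T;f)\le1+2W_T+2\sum_{k<L}\min\left\{Tu_k,\ \frac{\Lambda N_f(u_k)}{p_ku_k}\right\}.$$

*Proof sketch; see Appendix B for details.* Call level $k$ *resolved* in a round if $j_k>j^*(u_k)$. Let $v_t=u_k$ for the first unresolved level $k<L$, and $v_t=u_L$ if all are resolved. The learner does not know $v_t$, but with high probability round $t$ costs at most $2\max\{w_t,v_t\}$. A round with $w_t=v_t=u_k$ makes progress on level $k$, which can happen at most $\Lambda N_f(u_k)/u_k^2$ times. Dividing by $p_k$ bounds the expected number of rounds with $v_t=u_k$. ∎

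The next theorem applies to every bandit algorithm.

**Theorem 2.** *There is a constant $C$ with the following property. For any family of regular classes and any algorithm, the target $c\mapsto C(\log T)^{d/2}\,\mathcal R(c)$ is feasible.*

The proof, in Appendix C, starts from a function belonging to both $c$ and $c'$. It then hides a narrow peak near the maximum without breaking the growth condition of $c$.

### 4.4 Concrete algorithms

**Slack-Pareto.** Fix a budget $B\in[\sqrt T,T]$. In every round, use

$$P_t(\{u_k\})=\frac1L\min\Big\{1,\frac B{Tu_k}\Big\}\qquad(k<L),$$

and put the remaining mass on $u_L$. For a class $c$, define

$$M_c=D^{d/\nu}\ell^{-d},\qquad\epsilon_B(c)=\min\big\{1,(M_c/B)^{1/(1+d/\nu)}\big\}.$$

**Theorem 3.** *Slack-Pareto has $\mathcal R(c)=\tilde O(B+T\epsilon_B(c))$ for every class. Conversely, take any algorithm and any family of regular classes with $\lambda=0$. There is one $B\in[\sqrt T,T]$ such that $\mathcal R(c)=\tilde\Omega(B+T\epsilon_B(c))$ throughout the family.*

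*Proof.* We have $W_T\le B+Tu_L\le2B$. In Theorem 1, a term with $Tu_k\le B$ is at most $B$. Any other term is at most $\Lambda LT\min\{u_k,N_f(u_k)/B\}$.

Put $u=\eta u_k$, and note that $h_c(u)^{-d}=M_cu^{-d/\nu}$. Let $C_0$ be the constant of Lemma 1 in Appendix A. If $h_c(u)\ge C_02^{-J}$, that lemma gives $N_f(u_k)\le(2C_0/h_c(u))^d$. Otherwise $h_c(u)^{-d}\ge T\ge B$. In both cases

$$\min\{u_k,N_f(u_k)/B\}\le\frac{(2C_0)^d}\eta\min\{u,M_cu^{-d/\nu}/B\}\le\frac{(2C_0)^d}\eta\,\epsilon_B(c).$$

For the converse, let $R$ be the feasible target from Theorem 2, and put $B=\min\{T,2\inf R\}$. Then $R(c)\ge B/2$, which suffices if $B=T$. Otherwise choose $c'$ with $R(c')\le B$. For every $u<\epsilon_B(c)$ the second alternative in (F) fails. Hence $R(c)\ge T\epsilon_B(c)$. ∎

**Slack-Budget.** Let $R$ be a feasible target on a family $\mathcal C$. This algorithm uses history-dependent point masses, in phases $k=0,\dots,L-1$. At the start of phase $k$, let $s_k$ be the sup-norm diameter of $S_k$, and set

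$$B_k=\inf\{R(c'):c'\in\mathcal C,\ 3r_{c'}(u_k)\ge s_k\}.$$

If no class qualifies, set $B_k=T$. Phase $k$ uses $w_t=u_k$ for $\lceil\Lambda'B_k/u_k\rceil$ rounds, where

$$\Lambda'=3\Lambda(12C_0)^d\eta^{-d/2}=\tilde O(1).$$

After the last phase, $w_t=u_L$. Play stops at round $T$.

**Theorem 4.** *For every $c\in\mathcal C$ and $f\in\mathcal F_c$, Slack-Budget satisfies $\sum_t\Delta_f(X_t)=\tilde O(R(c))$ with probability at least $1-1/T$. In particular, $\mathcal R(c)=\tilde O(R(c))$.*

Each phase spends the budget of the most demanding class compatible with the observed diameter. If that budget fails to resolve the level, (F) shows that the true class tolerates the failure. Appendix D gives the proof. Together, Theorems 2 and 4 characterize the attainable guarantees on every family of regular classes.

## 5 Explicit Trade-offs

Our results are theoretical, so we illustrate them with rates and report no experiments.

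Suppose first that $\lambda=0$, and that an algorithm must be minimax optimal on one reference ball with constant $D$ and $\ell$. Theorems 2 and 3 give its best possible regret on another regular ball. The entries below omit logarithms and are capped at $T$.

| The other ball has | Parameters known | Parameters unknown |
|---|---|---|
| larger $D\ell^{-\nu}$ (Matérn) | $(D\ell^{-\nu})^{\frac d{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}$ | $(D\ell^{-\nu})^{\frac d{\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}$ |
| smaller $\ell$ (SE) | $\ell^{-d/2}\sqrt T$ | $\ell^{-d}\sqrt T$ |
| $\nu$ below the reference $\nu_0$ | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{1-\frac{\nu(\nu_0+d)}{(\nu+d)(2\nu_0+d)}}$ |

The last row agrees with [7] when $d=1$.

Now allow growth conditions. Give a class the margin exponent $\beta=d/b$ if $\lambda>0$, and $\beta=0$ otherwise.

**Corollary 1.** *Fix finitely many regular classes that do not depend on $T$. Regret $\tilde O(T^{\rho(c)})$, with $\rho(c)\le1$, is attainable on all of them at once if and only if every ordered pair, including $c=c'$, satisfies*

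$$\rho(c')\ge\big(1-\rho(c)\big)\Big(1+\big(d/\nu-\max\{\beta,\beta'\}\big)_+\Big).\tag{2}$$

*Proof.* Let $\delta=d/\nu-\max\{\beta,\beta'\}$. The last expression in (F) has order $u^{-1-\delta}$, with constants depending on the family.

Assume (2). Taking $c=c'$ gives $\rho\ge\frac12$. If $u>T^{\rho(c)-1}$, then $u^{-1-\delta}\le T^{\rho(c')}$. So a constant multiple of $T^\rho$ is feasible, and Theorem 4 applies.

Conversely, Theorem 2 gives $\rho\ge\frac12$, which implies (2) when $\delta\le0$. When $\delta>0$ and $\rho(c)<1$, apply Theorem 2 with $u=T^{\rho(c)-1+\epsilon}$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

**Corollary 2.** *Let $c$ be a regular Matérn-$\nu$ class with $\lambda=0$. Let $c'$ be a regular class with $\nu'\ge2$, $b'=2$ and $\lambda'>0$. Both are fixed as $T$ grows. Among algorithms that are minimax optimal on $c$ up to logarithms, the best regret exponent on $c'$ is*

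$$\frac12+\frac{d\,(1-\nu)_+}{2(2\nu+d)}.$$

*Proof.* Put $\rho(c)=(\nu+d)/(2\nu+d)$ in (2). The four constraints reduce to $\rho(c')\ge\frac12$ and $\rho(c')\ge\frac\nu{2\nu+d}\big(1+(d/\nu-d/2)_+\big)$. ∎

Thus minimax protection for Matérn-$3/2$ is compatible with $\tilde O(\sqrt T)$ regret on smooth functions with a quadratic peak, in every dimension. Minimax protection for Matérn-$1/2$ is not.

## 6 Conclusion and Future Work

Condition (F) describes the cost of not knowing the smoothness, lengthscale, norm and growth of the reward function. On regular classes, any algorithm can be matched up to logarithms by Generic-Slack with suitable exploration distributions.

Several questions remain. The lower bound does not cover non-regular classes, such as small lengthscales with $D\ll\ell^{-d/2}$, where better trade-offs may exist. We treat only one lengthscale shared by all coordinates. Finally, the logarithmic factors are large and the grid has $T^{O(d)}$ arms, so a practical version would need further work.

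---

The appendices contain the following.

1. Appendix A: a concentration bound and two properties of the kernels.
2. Appendix B: the proof of Theorem 1.
3. Appendix C: the proof of Theorem 2.
4. Appendix D: the proof of Theorem 4.

## A Useful facts

**Fact 1** ([23], Theorem 1). *Let $\varphi_s\in\mathbb R^Q$ be predictable, let $\varepsilon_s$ be conditionally $1$-sub-Gaussian, and put $V_t=I+\sum_{s\le t}\varphi_s\varphi_s^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{s\le t}\varphi_s\varepsilon_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$

**Lemma 1.** *There are constants $C_0,C_1\ge1$ such that every class $c$ has these properties.*

*(a) If $f\in\mathcal F_c$ and $1/T\le u\le1$, then $f$ is within $u$ of a polynomial on every cell of side at most $h_c(u)/C_0$.*

*(b) If $0<u\le1$ and $z\in\mathbb R^d$, then $x\mapsto\exp\big(-\|x-z\|^2/(2h_c(u)^2)\big)$ has norm at most $C_1D/u$.*

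*Proof.* By rescaling and translating, assume that $\ell=1$ and that the cell or bump is centered at $0$.

(a) Let the cell have side $s$. Suppose $\nu<\infty$, and put $n=\lceil\bar\nu\rceil+1\le J$. In (1), replace $e^{i\langle\omega,x\rangle}$ by its Taylor polynomial of degree $n-1$ when $\|\omega\|\le1/s$, and by zero otherwise. On the cell this changes the exponential by at most $C\min\{1,s\|\omega\|\}^n$. The real part of the resulting integral is a polynomial. By Cauchy–Schwarz and $p_\nu(\omega)\le C\|\omega\|^{-2\nu-d}$, its error is at most

$$CD\Big(\int\min\{1,s\|\omega\|\}^{2n}p_\nu(\omega)\,d\omega\Big)^{1/2}\le C'Ds^\nu\le C'C_0^{-\nu}u.$$

This is at most $u$ when $C_0$ is large.

For $\nu=\infty$, take $C_0\ge\sqrt d$, so that $\|x\|\le\frac12$ on the cell. Use the Taylor polynomial of degree $J-1$ for all $\omega$. The error is at most

$$D\|x\|^J\frac{\sqrt{(2J-1)!!}}{J!}\le D2^{-J}\le\frac1T.$$

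(b) For $\nu=\infty$, the function is a kernel section and has norm $1$. For $\nu<\infty$, put $h=(u/D)^{1/\nu}\le1$. Its squared norm is at most

$$C\int h^{2d}e^{-h^2\|\omega\|^2}(1+\|\omega\|^2)^{\nu+d/2}\,d\omega\le C'h^{-2\nu}=C'(D/u)^2.\qquad∎$$

## B Proof of Theorem 1

Since $\|\varphi(x)\|^2\le Q$, every regression has $\log\det V\le Q\log(\operatorname{tr}V/Q)\le\gamma$. Let $E_t$ be the event that every regression, at all times up to $t$, satisfies

$$\Big\|\sum_s\varphi(X_s)\varepsilon_s\Big\|_{V^{-1}}\le\xi-2^{d/2}.$$

There are at most $L(J+1)2^{Jd}$ regressions, and the choice of where to record a round precedes its noise. Fact 1 and a union bound give $\mathbb P(E_T)\ge1-1/T$.

Resolved levels and $v_t$ are as defined after Theorem 1. We use three lemmas.

**Lemma 2.** *A regression at level $k$ records at most $512\gamma\xi^2/u_k^2$ rounds.*

**Lemma 3.** *On $E_{t-1}$, if level $k$ is resolved in round $t$, then $|\hat f_k-f|\le u_k/8$ on $S_k$.*

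**Lemma 4.** *On $E_{t-1}$, the sets of round $t$ satisfy $S_k\subseteq\{\Delta_f\le2u_k\}$ for every $k\le L$ with $u_k\ge v_t$.*

The sets are nested, and $X_t\in S_k$ when $w_t=u_k$. So on $E_{t-1}$, Lemma 4 gives

$$\Delta_f(X_t)\le2\max\{w_t,v_t\}\le2w_t+2\sum_{k<L}u_k\mathbf 1\{v_t=u_k\}.\tag{3}$$

Fix $k<L$ with $j^*(u_k)<\infty$. Consider a round in which $E_{t-1}$ holds and $w_t=v_t=u_k$. It is recorded at a resolution $j_k\le j^*(u_k)$, in a cell that meets $\{\Delta_f\le2u_k\}$. Each such resolution has at most $N_f(u_k)$ of these cells. By Lemma 2, there are at most $\Lambda N_f(u_k)/u_k^2$ such rounds.

Both $E_{t-1}$ and $v_t$ are determined before $w_t$ is drawn. Therefore

$$p_k\,\mathbb E\sum_t\mathbf 1\{E_{t-1},\,v_t=u_k\}\le\mathbb E\sum_t\mathbf 1\{E_{t-1},\,w_t=v_t=u_k\}\le\frac{\Lambda N_f(u_k)}{u_k^2}.$$

The number of rounds with $v_t=u_k$ is also at most $T$. Sum (3) over the rounds in which $E_{t-1}$ holds. The other rounds contribute at most $T\cdot\mathbb P(E_T^c)\le1$. ∎

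### B.1 Proof of Lemma 2

Put $\tau=u_k/(16\xi)\le1$. A recorded arm is uncertain, so it multiplies $\det V$ by more than $1+\tau^2$. After $n$ records,

$$n\tau^2/2\le n\log(1+\tau^2)\le\gamma.$$

Hence $n\le2\gamma/\tau^2=512\gamma\xi^2/u_k^2$. ∎

### B.2 Proof of Lemma 3

The resolution $j=j_k-1$ is at least $j^*(u_k)$, so it is $u_k$-valid. No arm of $S_k$ is $(k,j)$-uncertain. Fix $x\in S_k$, and write $f=\langle\theta,\varphi\rangle+e$ on its cell, with $|e|\le\eta u_k$.

The polynomial $\langle\theta,\varphi\rangle$ is bounded by $1$ on the cell. Under the product arcsine measure the features are orthogonal, with second moments at least $2^{-d}$. Thus $\|\theta\|\le2^{d/2}$.

If the regression has $n$ records, then

$$\hat f_k(x)-f(x)=-e(x)+\varphi(x)^\top V^{-1}\Big(-\theta+\sum_s\varphi(X_s)\varepsilon_s+\sum_s\varphi(X_s)e(X_s)\Big).$$

The last sum has $V^{-1}$-norm at most $\sqrt n\,\eta u_k$. With $\tau$ as in B.1, we have $\|\varphi(x)\|_{V^{-1}}\le\tau$ and $\tau\sqrt n\le\sqrt{2\gamma}$. It follows that

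$$|\hat f_k(x)-f(x)|\le\eta u_k+\tau\xi+\sqrt{2\gamma}\,\eta u_k=u_k/8.\qquad∎$$

### B.3 Proof of Lemma 4

Let $x^\circ$ maximize $f$ on $\mathcal A$. For the levels in the lemma, we show by induction that $x^\circ\in S_k$ and that $f(x^\circ)-f\le u_k$ on $S_k$. This holds for $k=0$ because $|f|\le\frac12$.

Suppose it holds for $k$, and that level $k$ is resolved. Lemma 3 gives $\hat f_k(x^\circ)\ge\max_{S_k}\hat f_k-u_k/4$, so $x^\circ\in S_{k+1}$. For $x\in S_{k+1}$,

$$f(x)\ge\hat f_k(x)-u_k/8\ge\hat f_k(x^\circ)-3u_k/8\ge f(x^\circ)-u_{k+1}.$$

It remains to show $\Delta_f(x^\circ)\le u_k$ for $k\ge1$. Level $k-1$ is resolved, so some resolution $j\le J$ is $u_{k-1}$-valid. Take a cell of this resolution containing a maximizer of $f$. Its approximating polynomial is bounded by $1$. By Markov's inequality for polynomials, its partial derivatives are at most $2J^22^J$ in absolute value. The cell contains an arm within sup-distance $2^{-2J-1}$ of the maximizer. Hence

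$$\Delta_f(x^\circ)\le2\eta u_{k-1}+dJ^22^{-J}\le u_k/4+dJ^2/T^2\le u_k.\qquad∎$$

## C Proof of Theorem 2

The argument has four steps.

1. Show that each class forces regret of order $\sqrt T$.
2. Construct a function belonging to both $c$ and $c'$.
3. Add hidden peaks that stay in $c$.
4. Compare the cost of finding a peak with the cost of missing it.

For two reward functions $f$ and $g$, the laws of the history have Kullback–Leibler divergence $\frac12\mathbb E_f\sum_t(f-g)(X_t)^2$.

**Each class forces regret of order $\sqrt T$.** This is a standard two-point argument (cf. [24]). Put $\mu=e^{-d/2}/(2\Gamma)$ and $s^2=1/(10\sqrt T)$. Let $y_0=0$, $y_1=(s,0,\dots,0)$ and $q_i=-\phi_2(\cdot-y_i)/(2\Gamma)$.

We have $\Delta_{q_i}(x)\ge\mu\|x-y_i\|^2$ and $\lambda_0d^{\bar b/2}\le\mu$. So both functions lie in every regular class. Since $\|\nabla\phi_2(x)\|\le2\|x\|$, we also have $|q_0-q_1|(x)\le s(\|x\|+s)$.

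Suppose $\mathcal R(c)\le\mu\sqrt T/160$. Then $\mathbb E_{q_i}\sum_t\|X_t-y_i\|^2\le\sqrt T/160$ for $i=0,1$. The divergence is at most $s^2(\sqrt T/160+Ts^2)<1/8$, so the total variation distance is at most $1/4$. But the expected fraction of rounds with $\|X_t\|\le s/2$ is at least $3/4$ under $q_0$ and at most $1/4$ under $q_1$. This contradiction proves

$$\mathcal R(c)\ge\mu\sqrt T/160.\tag{4}$$

**Construct a common function.** Fix $c,c'$ and $u$. By (4), the first alternative of (F) holds for the rescaled target when $u\le T^{-1/2}$. So assume $u>T^{-1/2}$. Put $h=h_c(u)$ and $r_0=\min\{r_c(u),r_{c'}(u)\}$. Define

$$G(s)=\lambda s^b+\lambda's^{b'}+\lambda_0us^2,\qquad f_0(x)=-A\,G(\|x\|)\,e^{-\|x\|^2/2}.$$

By regularity, $f_0$ has norm at most $D/4$ for class $c$ and at most $D'/4$ for class $c'$. On $\mathcal X$ we have $|f_0|\le\frac14$, and the gap $\Delta_0=-f_0$ satisfies

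$$2^{\bar b}G(\|x\|)\le\Delta_0(x)\le A\,G(\|x\|).$$

Hence $f_0\in\mathcal F_c\cap\mathcal F_{c'}$. The definitions also give

$$\lambda_0u\le G(r_0)\le3u,\qquad\kappa^{\bar b}G(s)\le G(\kappa s)\le\kappa^2G(s)\quad(0<\kappa\le1).\tag{5}$$

Let $a=u/(4C_1)$ and $r=\kappa r_0$. For $0<\|x\|\le1$ we have $\|\nabla^2\phi_b(x)\|\le C\|x\|^{b-2}$. Thus $\|\nabla^2f_0(x)\|\le C'G(r)/r^2$ for $0<\|x\|\le r$. By (5), a small enough constant $\kappa$ ensures

$$A\,G(r)\le\frac a{100},\qquad\|\nabla^2f_0(x)\|\le\frac a{10r^2}\quad(0<\|x\|\le r).\tag{6}$$

For the next two steps, assume that

$$r\ge12h\sqrt{d\log T}.\tag{7}$$

**Add hidden peaks.** Take a grid $Z$ of spacing $h$ in $[r/(4\sqrt d),r/(2\sqrt d)]^d$ with $m\ge(r/(4\sqrt d\,h))^d$ points. Every $z\in Z$ has $r/4\le\|z\|\le r/2$. Let $U_z$ be the closed ball of radius $h/3$ about $z$. These balls are disjoint and lie in $\mathcal X\cap\{0<\|x\|\le r\}$. Define

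$$f_z(x)=f_0(x)+a\,e^{-\|x-z\|^2/(2h^2)}.$$

We have $|f_z|\le\frac12$, and Lemma 1(b) gives $\|f_z\|_{\nu,\ell}\le D$. It remains to check the growth condition.

Outside $U_z$, the added peak is at most $ae^{-1/18}\le0.95a$. Since $\Delta_0(z)\le a/100$,

$$f_z(z)-f_z(x)\ge0.04a+\Delta_0(x)\qquad(x\notin U_z).\tag{8}$$

So a maximizer $z_*$ of $f_z$ lies in $U_z$, and $\Delta_0(z_*)\le a/100$. For $x\notin U_z$, it follows that

$$\Delta_{f_z}(x)\ge\Delta_0(z_*)+\Delta_0(x)\ge2^{\bar b}\lambda(\|z_*\|^b+\|x\|^b)\ge\lambda\|x-z_*\|^b.$$

Inside $U_z$, the Hessian of the peak is at most $-\frac89e^{-1/18}ah^{-2}I$. By (6), the Hessian of $f_z$ is at most $-\frac12ah^{-2}I$ there. For $x\in U_z$, put $s=\|x-z_*\|\le r$. Strong concavity, (5) and (6) give

$$\Delta_{f_z}(x)\ge\frac{as^2}{4h^2}\ge\frac{s^2}{r^2}G(r)\ge G(s)\ge\lambda s^b.$$

Thus $f_z\in\mathcal F_c$.

**Compare finding a peak with missing it.** For every $x$, we have $\sum_ze^{-\|x-z\|^2/(2h^2)}\le(1+\sqrt{2\pi})^d\le4^d$. If $\|x\|\le r/8$, each summand is at most $1/T$ by (7). Therefore $\sum_z(f_z-f_0)(x)^2$ is at most $4^da^2$ everywhere, and at most $4^da^2/T$ when $\|x\|\le r/8$.

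Under $f_0$, a round with $\|X_t\|>r/8$ costs at least $(\kappa/8)^{\bar b}\lambda_0u$, by (5). The expected number of these rounds is at most $C\mathcal R(c')/u$. Hence, for a constant $C_2\ge1$,

$$\sum_{z\in Z}\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_z})\le C_2\big(1+u\mathcal R(c')\big).$$

Suppose that

$$m\ge8C_2\big(1+u\mathcal R(c')\big).\tag{9}$$

Let $F_z$ be the fraction of rounds played in $U_z$, so that $\sum_zF_z\le1$. The inequalities of Pinsker and Jensen give

$$\frac1m\sum_z\mathbb E_{f_z}F_z\le\frac1m+\frac14\le\frac12.$$

By (8), some $f_z$ has regret at least $aT/50$. Thus $\mathcal R(c)\ge Tu/(200C_1)$, which gives the first alternative of (F) for the rescaled target.

Finally, suppose that (7) or (9) fails. By (4) and $u>T^{-1/2}$, we have $u\mathcal R(c')\ge\mu/160$. Either failure then implies

$$(r_0/h)^d\le C(\log T)^{d/2}\,u\,\mathcal R(c'),$$

which is the second alternative. Inequality (4) also shows that the rescaled target is at least $\sqrt T$. ∎

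## D Proof of Theorem 4

Fix $f\in\mathcal F_c$ and work on $E_T$. From the start of phase $k$ onward, no data are added at levels below $k$. Hence $S_0,\dots,S_k$ stay fixed. During phase $k$ uncertainty only decreases, so $j_k$ only increases.

**Phases up to the first failure.** Suppose that all levels below $k$ were resolved when their phases ended. Lemma 4 gives $S_k\subseteq\{\Delta_f\le2u_k\}$. The growth condition and $b\ge2$ then imply

$$s_k\le\min\{1,2(2u_k/\lambda)^{1/b}\}\le3r_c(u_k).\tag{10}$$

Therefore $B_k\le R(c)$, and phase $k$ costs at most $2\Lambda'R(c)+2$. There are at most $L$ such phases. If every level is resolved, the rounds after the last phase cost at most $2Tu_L\le2R(c)$.

This proves the bound unless some phase ends before the horizon with its level unresolved. Let $k$ be the first such phase, and write $u=u_k$. All later arms lie in $S_k$, so they cost at most $2Tu$ in total. It suffices to prove

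$$R(c)\ge T\eta u.\tag{11}$$

Put $u'=\eta u\ge1/T$ and $h=h_c(u')$.

**Case 1: $h<C_02^{-J}$.** We have $r_c(u')\ge\sqrt{u'}\ge T^{-1/2}$, so $r_c(u')/h\ge T$. Apply (F) to the pair $(c,c)$ at $u'$. Either alternative gives $R(c)\ge Tu'$.

**Case 2: $h\ge C_02^{-J}$.** By Lemma 1(a), some $u$-valid resolution has side at least $h/(2C_0)$. At each resolution up to $j^*(u)$, the set $S_k$ therefore meets at most $(2+2C_0s_k/h)^d$ cells.

Level $k$ was unresolved throughout its phase. So every round of the phase was recorded in one of these cells, and Lemma 2 yields

$$\frac{\Lambda'B_k}u\le\frac{\Lambda\,(2+2C_0s_k/h)^d}{u^2}.$$

Since $B_k\ge\sqrt T$ and $u\ge T^{-1/2}$, we have $uB_k\ge1$. The definition of $\Lambda'$ then forces $2+2C_0s_k/h\ge12C_0$, and hence $2+2C_0s_k/h\le4C_0s_k/h$. Substituting gives

$$\Big(\frac{\sqrt\eta\,s_k}{3h}\Big)^d\ge3uB_k.$$

Choose $c'\in\mathcal C$ with $3r_{c'}(u)\ge s_k$ and $R(c')\le2B_k$. Every class satisfies $r(\eta u)\ge\sqrt\eta\,r(u)$. Together with (10), this shows that $r_c(u')$ and $r_{c'}(u')$ are both at least $\sqrt\eta\,s_k/3$. Consequently

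$$\frac1{u'}\Big(\frac{\min\{r_c(u'),r_{c'}(u')\}}{h_c(u')}\Big)^d\ge\frac{3B_k}\eta>R(c').$$

The second alternative of (F) fails at $u'$, so the first holds. This proves (11).

On $E_T$, the total regret is thus at most $L(2\Lambda'R(c)+2)+2R(c)/\eta=\tilde O(R(c))$. The complement of $E_T$ adds at most $1$ to the expectation. ∎
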